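# A Short Proof of Convergence to Bayesian Equilibrium in Recurring Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jackson and Kalai study a game that is played by a new group in every period, with types drawn from an unknown distribution. Action sets are finite, payoffs are bounded, and there are countably many types, signals, and candidate distributions. Their main theorem assumes that signals are payoff sufficient and that social learning implies private learning. It concludes that, almost surely, equilibrium play is eventually a tight $\epsilon$-Bayesian equilibrium of the true stage game and close to an exact equilibrium of that game. This paper gives a short, self-contained proof of both conclusions under the original hypotheses. One telescoping sum replaces the merging theorem, and the second conclusion is deduced from the first. Under the hypotheses of their theorem on perfection (private values, perfect monitoring, full independence, and full subjective uncertainty), a one-line formula also replaces their iterative construction of trembles.

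## 1. Introduction

Many strategic situations arise again and again with different participants. Newcomers may not know the population from which their opponents come, but they can consult the public record of earlier play. Jackson and Kalai (1995, 1997) call such situations *recurring games*, and ask when the record leads late players to act as if they knew the population.[^1]

Their Theorem 1 gives an answer under two informational conditions. Signals must carry the information needed to compute payoffs, and accurate public forecasts must remain accurate when a player also conditions on her type. The theorem has two conclusions. Almost surely, every action used by a sufficiently late player is nearly optimal in the true game. In addition, late play is near an exact Bayesian equilibrium of that game.

The original proof has a probabilistic part and a strategic part. The probabilistic part, that public forecasts become accurate, is imported from Kalai and Lehrer (1993), whose theorem, like that of Blackwell and Dubins (1962), rests on martingale convergence. The strategic part obtains the second conclusion by choosing subsequences type by type and returning to the players' beliefs along them.

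Both parts can be shortened. Give each history a weight, the geometric mean of its true probability and its probability under the prior. The empty history has weight one. The successors of a history never carry more weight in total than the history itself, and they carry a fixed fraction less when the forecast there is inaccurate. So the inaccurate histories have finite total weight, and hence finite total probability. This is all the learning theory that is needed. In the strategic part, beliefs are used once, to get the first conclusion. The second then follows by compactness.

The ingredients have a history. Square roots of likelihoods were used to compare measures by Kakutani (1948). Counting inaccurate forecasts is familiar from work on reputation by Fudenberg and Levine (1992), Sorin (1999), and Gossner (2011). Entropy proofs that forecasts become accurate appear in Solomonoff (1978), Hutter (2003), and, for countably many signals, Lattimore, Hutter, and Sunehag (2013). Limit points are used to study Bayesian learning by Jordan (1991), and both compactness and the payoff comparison below appear in Jackson and Kalai's proof.

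The closest earlier argument is Lemma 4 of Hutter and Muchnik (2007), which builds on Vovk (1987). The shortest existing route to the theorem that I know is to insert that lemma into the original proof. Hutter and Muchnik normalize the geometric mean into an auxiliary probability measure, bound an exponential moment, and apply Jensen's inequality. Leaving the mean unnormalized reduces these three steps to one telescoping sum, whose underlying identity is also used by Walker (2004, proof of Theorem 4). The contribution here is the resulting complete proof, which uses no martingales, entropy, or limit beliefs. The theorems are Jackson and Kalai's.

Section 2 illustrates the idea and Section 3 sets out the model. Sections 4 and 5 contain the whole proof of the main theorem. Section 6, which that proof does not need, treats perfection.

## 2. An Illustrating Example

EXAMPLE 1. *Inaccurate Forecasts Use Up Weight.*

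In each period one person attempts a task or stays out, following a deterministic rule that depends only on the public record. The record shows a success, a failure, or no attempt. Under $\tau$ every attempt succeeds, and under $\overline\tau$ an attempt succeeds with probability $1/2$. An observer regards the two as equally likely, and $\tau$ is the truth.

After $k$ attempts, the realized history has true probability $1$ and prior probability $(1+2^{-k})/2$. Its weight, the geometric mean of the two, starts at $1$ and stays above $\sqrt{1/2}$. Whenever the observer assigns probability $p$ to the signal that is in fact certain, the weight is multiplied by $\sqrt p$. So for each $\epsilon>0$ there are only finitely many periods with $p\le 1-\epsilon$.

The observer need not learn $\tau$. If everyone stays out, the weight remains $1$ and every forecast is correct. When the true signals are random the weight is spread over many histories, and the proof below keeps track of its total.

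## 3. Recurring Games

There is a finite set of roles $N=\{1,\dots,n\}$. Role $i$ has a finite action set $A_i$, a countable type set $\Theta_i$, and a utility function $u_i:A\times\Theta\to[-M,M]$, where $A=\prod_i A_i$ and $\Theta=\prod_i\Theta_i$. Actions $a$ and types $\theta$ produce a public signal $s_{a,\theta}$ in a countable set $S$.[^2]

A *stage profile* $x$ assigns a mixed action $x_i(\theta_i)\in\Delta(A_i)$ to each type in each role. The set $X$ of stage profiles is a countable product of simplices, so it is sequentially compact under coordinatewise convergence.

A distribution $\tau$ on $\Theta$ determines a *static game*. Call $\theta_i$ *possible* if it has positive probability under $\tau$. The payoff to a possible type $\theta_i$ from action $b$ against $x$ is

$$V_i(b,x,\theta_i)=\sum_{\theta_{-i}}\tau(\theta_{-i}\mid\theta_i)\sum_{a_{-i}}u_i(b,a_{-i},\theta)\prod_{j\ne i}x_j(a_j\mid\theta_j).$$

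This is continuous in $x$, since the term indexed by $\theta_{-i}$ is continuous and at most $M\tau(\theta_{-i}\mid\theta_i)$ in absolute value.

### Uncertain Recurring Games

A *history* of length $t\geq 0$ is a list of signals $h^t=(s^1,\dots,s^t)$. A *strategy profile* $\sigma$ assigns a stage profile $\sigma(h^t)$ to each history.

First $\tau$ is drawn, unobserved, from a prior $\Gamma$ with countable support. In stage $t+1$ a fresh type profile $\theta^{t+1}$ is drawn from $\tau$. Each player sees $h^t$ and her own type. The players randomize independently according to $\sigma(h^t)$, which gives actions $a^{t+1}$, and the resulting signal $s^{t+1}$ is announced.

Let $P$ be the law of this process and $E$ its expectation. Conditioning on $h^t,\theta_i$ means conditioning on $h^t$ and $\theta_i^{t+1}=\theta_i$. A statement holds for *almost every* $\tau,h$ if, for each $\tau$ with $\Gamma(\tau)>0$, it holds for $P(\cdot\mid\tau)$-almost every $h\in S^\infty$. Requirements that involve conditional probabilities apply whenever the conditioning event has positive probability.[^3]

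## 4. Social Learning

**Definition:** Let $p$ and $q$ be distributions on a countable set. Then $p$ is *$\epsilon$-close* to $q$ if there is a set $G$ with $p(G)>1-\epsilon$, $q(G)>1-\epsilon$, and $|p(s)-q(s)|\le\epsilon p(s)$ for every $s\in G$.

This is Jackson and Kalai's definition, written point by point. Closeness is preserved when $\epsilon$ increases, and it implies

$$\sum_s|p(s)-q(s)|\le \epsilon p(G)+p(G^c)+q(G^c)\le 3\epsilon. \tag{1}$$

The first lemma is the inequality between arithmetic and geometric means, with a margin.

**Lemma 1: Loss of Weight.** *If $0<\epsilon<1$ and $p$ is not $\epsilon$-close to $q$, then $\sum_s\sqrt{p(s)q(s)}\le 1-\epsilon^3/36$.*

**Proof:** Let $m=(p+q)/2$ and $B=\{s:|p(s)-q(s)|>\epsilon p(s)\}$. The complement of $B$ cannot serve as $G$, so $p(B)\ge\epsilon$ or $q(B)\ge\epsilon$. Hence $m(B)\ge\epsilon/2$. At each point of $B$ we have $2m\le 2p+|p-q|\le 3|p-q|/\epsilon$, and so

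$$\sqrt{pq}=\sqrt{m^2-(p-q)^2/4}\;\le\; m\sqrt{1-\epsilon^2/9}\;\le\;(1-\epsilon^2/18)\,m.$$

Outside $B$ we have $\sqrt{pq}\le m$. Summing gives the claim. ∎

**Lemma 2: Accurate Forecasts.** *For any strategy profile $\sigma$, almost every $\tau,h$ has the following property:*

$$\text{for every }\epsilon>0,\quad P(s^{t+1}\mid h^t)\text{ is }\epsilon\text{-close to }P(s^{t+1}\mid\tau,h^t)\text{ for all large }t. \tag{2}$$

**Proof:** Fix $\tau$ with $\Gamma(\tau)>0$ and $\epsilon\in(0,1)$. Write $Q=P(\cdot\mid\tau)$ and $c=\epsilon^3/36$. Call a finite history $g$ *bad* if $Q(g)>0$ and the forecast $P(s\mid g)$ of the next signal is not $\epsilon$-close to $Q(s\mid g)$.

Let $w(g)=\sqrt{P(g)Q(g)}$. If $Q(g)=0$, then $g$ and its successors have weight zero. Otherwise

$$\sum_s w(g,s)=w(g)\sum_s\sqrt{P(s\mid g)\,Q(s\mid g)}.$$

The last sum is at most $1$, because $\sqrt{pq}\le(p+q)/2$. By Lemma 1 it is at most $1-c$ if $g$ is bad. Thus the totals $W_t=\sum_{g\in S^t}w(g)$ satisfy $W_0=1$ and

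$$0\le W_{t+1}\le W_t-c\sum_{g\in S^t\text{ bad}}w(g).$$

Summing over $t$ gives $\sum_{g\text{ bad}}w(g)\le 1/c$. Since $P(g)\ge\Gamma(\tau)Q(g)$, we have $w(g)\ge\sqrt{\Gamma(\tau)}\,Q(g)$, and therefore

$$\sum_{g\text{ bad}}Q(g)\le\frac{1}{c\sqrt{\Gamma(\tau)}}. \tag{3}$$

The left side is the expected number, under $Q$, of dates $t$ at which $h^t$ is bad. That number is therefore almost surely finite. Apply this to $\epsilon=1/2,1/3,\dots$. ∎

## 5. Convergence to Bayesian Equilibrium

The definitions in this section are Jackson and Kalai's. The first three describe the hypotheses of the theorem.

**Definition:** The profile $\sigma$ is an *uncertain Bayesian equilibrium* if, for all $i$, $h^t$, and $\theta_i$, each action that type $\theta_i$ uses with positive probability after $h^t$ maximizes $E[u_i(b,a_{-i}^{t+1},\theta^{t+1})\mid h^t,\theta_i]$ over $b\in A_i$.

**Definition:** Signals are *payoff sufficient* if, for each $i$ and $b\in A_i$, the number $u_i(b,a_{-i},\theta)$ depends on $(a,\theta)$ only through $\theta_i$ and $s_{a,\theta}$.

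**Definition:** *Social learning implies private learning* relative to $\sigma$ if, for each $\tau$ in the support of $\Gamma$ and each $\delta>0$, some $\eta>0$ has the following property for all $h$ and $T$. If $P(s^{t+1}\mid h^t)$ is $\eta$-close to $P(s^{t+1}\mid\tau,h^t)$ for all $t>T$, then $P(s^{t+1}\mid h^t,\theta_i)$ is $\delta$-close to $P(s^{t+1}\mid\tau,h^t,\theta_i)$ for all $t>T$, all $i$, and all possible $\theta_i$.

The next two describe the conclusions. They refer to the static game with distribution $\tau$.

**Definition:** A stage profile $x$ is a *tight $\epsilon$-Bayesian equilibrium* if

$$V_i(a_i,x,\theta_i)\ge V_i(b,x,\theta_i)-\epsilon$$

for every $i$, possible $\theta_i$, action $a_i$ in the support of $x_i(\theta_i)$, and $b\in A_i$. It is a *Bayesian equilibrium* if this holds with $\epsilon=0$.

**Definition:** A stage profile $x$ *plays $\epsilon$-like* a stage profile $y$ if there is $F\subset\Theta$ with $\tau(F)>1-\epsilon$ such that $x_i(\theta_i)$ is $\epsilon$-close to $y_i(\theta_i)$ for all $i$ and $\theta\in F$.

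The following lemma involves neither payoffs nor beliefs.

**Lemma 3: Playing Like a Limit Point.** *Fix $\tau$, $\epsilon>0$, and a sequence $(x^t)$ in $X$. For all large $t$, $x^t$ plays $\epsilon$-like some limit point of the sequence.*

**Proof:** We may take $\epsilon<1$. If infinitely many $t$ are exceptions, then $x^t$ converges to some $y$ along a subsequence of them. Choose a finite $F\subset\Theta$ with $\tau(F)>1-\epsilon$. For each $i$ and $\theta\in F$,

$$\sum_{a_i}\sqrt{x_i^t(a_i\mid\theta_i)\,y_i(a_i\mid\theta_i)}\to1$$

along this subsequence. By Lemma 1, its late terms play $\epsilon$-like $y$, a contradiction. ∎

**Theorem 1: Convergence to Equilibrium of the True Game (Jackson and Kalai).** *Let $\sigma$ be an uncertain Bayesian equilibrium of an uncertain recurring game. Suppose that signals are payoff sufficient and that social learning implies private learning relative to $\sigma$. Then for every $\epsilon>0$ and almost every $\tau,h$ there is $T$ such that, for each $t\ge T$,*

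*(i) $\sigma(h^t)$ is a tight $\epsilon$-Bayesian equilibrium of the static game with distribution $\tau$, and*

*(ii) $\sigma(h^t)$ plays $\epsilon$-like some Bayesian equilibrium of that game.*

**Proof:** Fix $\tau,h$ satisfying (2), and write $x^t=\sigma(h^t)$.

(i) Choose $\delta>0$ with $6M\delta\le\epsilon$. By (2), and since social learning implies private learning, there is $T$ such that $P(s^{t+1}\mid h^t,\theta_i)$ is $\delta$-close to $P(s^{t+1}\mid\tau,h^t,\theta_i)$ for all $t\ge T$, all $i$, and all possible $\theta_i$.

Fix such $t,i,\theta_i$ and an action $b$. Payoff sufficiency provides $f:S\to[-M,M]$ with $u_i(b,a_{-i},\theta)=f(s_{a,\theta})$ whenever $i$'s type is $\theta_i$. The player therefore values $b$ at $E[f(s^{t+1})\mid h^t,\theta_i]$. Given $\tau$ and $h^t$, types are drawn from $\tau$ and play $x^t$, so the true value of $b$ is

$$V_i(b,x^t,\theta_i)=E[f(s^{t+1})\mid\tau,h^t,\theta_i].$$

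By (1), the two values differ by at most $3M\delta$, whatever $b$ is. Every action the player uses maximizes the first value. It therefore comes within $6M\delta\le\epsilon$ of maximizing the second.

(ii) By Lemma 3, it is enough to show that every limit point $y$ of $(x^t)$ is a Bayesian equilibrium. Let $x^t\to y$ along a subsequence, let $\theta_i$ be possible, and let $y_i(a_i\mid\theta_i)>0$. Then $x_i^t(a_i\mid\theta_i)>0$ far along the subsequence. Part (i) holds at this $\tau,h$ for every positive $\epsilon$, so by continuity

$$V_i(a_i,y,\theta_i)-V_i(b,y,\theta_i)=\lim\,\bigl[V_i(a_i,x^t,\theta_i)-V_i(b,x^t,\theta_i)\bigr]\ge0$$

for every $b\in A_i$. ∎

As in the original statement, one date $T$ serves all possible types in (i), even if there are infinitely many, and the equilibrium in (ii) may change with $t$.

## 6. Convergence to Perfect Equilibrium

Jackson and Kalai's Theorem 2 refines conclusion (ii) under the following assumptions.

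- *Private values:* $u_i$ depends on $\theta$ only through $\theta_i$.
- *Perfect monitoring:* $s_{a,\theta}=a$.
- *Full independence:* each $\tau$ in the support of $\Gamma$ is a product $\tau_1\times\dots\times\tau_n$, and the factors are drawn independently from priors $\Gamma_1,\dots,\Gamma_n$.
- *Full subjective uncertainty:* $P(a_{-i}^{t+1}\mid h^t,\theta_i)>0$ for all $i$, $h^t$, $\theta_i$, and $a_{-i}^{t+1}$.

**Definition:** A stage profile $y$ is a *trembling hand perfect Bayesian equilibrium* if there are completely mixed stage profiles $z^k$ with the following property. For each $i$ and possible $\theta_i$, there is a subsequence along which $z_i^k(\theta_i)\to y_i(\theta_i)$ and $y_i(\theta_i)$ is a best response to $z^k$.

The task is to find trembles which, averaged under the true distribution of types, reproduce what the players believe. The original proof builds them by moving probability between actions one at a time. Formula (4) below gives them directly. It splits a distribution into a multiple of a nearby one and a remainder, as is usual in coupling arguments.

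**Theorem 2: Convergence to Perfect Equilibrium (Jackson and Kalai).** *Let $\sigma$ be an uncertain Bayesian equilibrium, and assume private values, perfect monitoring, full independence, and full subjective uncertainty. Then for every $\epsilon>0$ and almost every $\tau,h$ there is $T$ such that, for each $t\ge T$, $\sigma(h^t)$ plays $\epsilon$-like some trembling hand perfect Bayesian equilibrium of the static game with distribution $\tau$.*

**Proof:** Fix $\tau,h$ satisfying (2), and let $x^t=\sigma(h^t)$ converge to $y$ along a subsequence of dates $t\geq1$. All limits below are along this subsequence. By Lemma 3, it is enough to show that $y$ is perfect. For each $\theta_i$, the support of $x_i^t(\theta_i)$ eventually contains that of $y_i(\theta_i)$. So it suffices to find completely mixed $z^t\to y$ such that $x_i^t(\theta_i)$ is a best response to $z^t$ for every $i$ and possible $\theta_i$. If $n=1$, any completely mixed $z^t\to y$ will do. Let $n\ge2$.

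The probability of $h^t$ followed by types $\theta$ and actions $a$ is

$$\prod_j\Bigl[x_j^t(a_j\mid\theta_j)\sum_{\tau_j'}\Gamma_j(\tau_j')\,\tau_j'(\theta_j)\prod_{k=1}^{t}\sum_{\theta_j'}\tau_j'(\theta_j')\,x_j^{k-1}(a_j^k\mid\theta_j')\Bigr].$$

Hence the pairs $(\theta_j^{t+1},a_j^{t+1})$ are independent across roles given $h^t$. Let $p_j^t$ be the law of $a_j^{t+1}$ given $h^t$. By private values, $x_i^t(\theta_i)$ is a best response to $\prod_{j\ne i}p_j^t$ for each possible $\theta_i$. By full subjective uncertainty, each $p_j^t$ has full support.

The law of $a_j^{t+1}$ given $\tau$ and $h^t$ is $\sum_{\theta_j}\tau_j(\theta_j)x_j^t(\theta_j)$. By dominated convergence it tends to $m_j=\sum_{\theta_j}\tau_j(\theta_j)y_j(\theta_j)$. By (1) and (2), $p_j^t\to m_j$ as well. Set

$$\lambda^t=(1-1/t)\,\min\bigl\{p_j^t(a_j)/m_j(a_j):\ j\in N,\ m_j(a_j)>0\bigr\}.$$

Then $\lambda^t\to1$, and every coordinate of $p_j^t-\lambda^tm_j$ is positive. Define

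$$z_j^t(\theta_j)=\lambda^t\,y_j(\theta_j)+\bigl(p_j^t-\lambda^tm_j\bigr). \tag{4}$$

This is a completely mixed action, it converges to $y_j(\theta_j)$, and its average under $\tau_j$ is $p_j^t$. Since $\tau$ is a product, a type in role $i$ who faces $z^t$ in the static game faces the action distribution $\prod_{j\ne i}p_j^t$. So $x_i^t(\theta_i)$ is a best response to $z^t$. ∎

## 7. Concluding Remarks

Two comments concern the estimates used above.

First, (3) bounds the expected number of inaccurate public forecasts by $36/(\epsilon^3\sqrt{\Gamma(\tau)})$, for every game and strategy profile. The longer argument of Hutter and Muchnik gives logarithmic dependence on $1/\Gamma(\tau)$, but Theorem 1 needs only finiteness. Neither bound gives a date by which learning is complete, since informative stages may come arbitrarily late.

Second, inequality (6) of Jackson and Kalai (1995) records only the largest error in the probability of a single signal. With infinitely many signals, that alone does not control expected payoffs. Inequality (1) bounds the sum of the errors, so the proof above covers finite and countable signal sets alike.

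[^1]: Theorem numbers, definitions, and comparisons refer to the 1995 discussion paper. The 1997 article is its journal version, whose text I have not compared.

[^2]: Jackson and Kalai also take signals to be deterministic in both theorems. See the beginning of their Section 6.

[^3]: In particular, optimality in the static game is required of possible types, since other types have no conditional payoff. The original proof has the same scope (see its inequality (6)). The type written $\theta_i^t$ in two of the original definitions is that of the player who moves after $h^t$, as in their equation (4).
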